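# Near-Optimal Stochastic Minimax Optimization in Sion's Games: The Convex–Concave Rate without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of noisy gradients needed to find an $\varepsilon$-saddle point of a zero-sum game that is only quasiconvex–quasiconcave. Sion's theorem says that such a game has a saddle point, but the Minty condition behind standard analyses of gradient methods can fail. We assume that the slope towards any better strategy is at least a $\gamma$ fraction of the improvement it offers. We give an algorithm that uses
$$\tilde O\Big(\frac{\beta D^2}{\gamma\varepsilon}+\frac{(M^2+\sigma^2)D^2}{\gamma^2\varepsilon^2}\Big)$$
stochastic gradients, where $D$ is the radius of the strategy sets, $\beta$ and $M$ measure smoothness, and $\sigma^2$ is the variance. The bound is independent of the dimension, and no function values are used. For constant $\gamma$ it equals the optimal convex–concave rate up to log factors. We also prove that $\Omega(\sigma^2D^2/(\gamma\varepsilon)^2)$ gradients are necessary for every $\gamma$.

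## 1 INTRODUCTION

Many learning problems are zero-sum games whose payoff is accessible only through sampled gradients. For convex–concave payoffs the cost of solving them is well understood: on the order of $\varepsilon^{-2}$ samples are necessary and sufficient for duality gap $\varepsilon$. Existence of saddle points needs much less. By Sion's theorem [20], it is enough that the payoff be quasiconvex for one player and quasiconcave for the other.

Suppose, for example, that two players repeat a matrix game until it stops. Actions $(i,j)$ cost the row player $R_{ij}$ and stop the game with probability $S_{ij}$. The total expected cost of mixed strategies $x,y$ is $f(x,y)=x^\top Ry/x^\top Sy$, which is von Neumann's ratio game. Following Daskalakis, Foster and Golowich [5], take $R=[-1,\tfrac14;-\tfrac14,0]$ and $S=[\tfrac12,\tfrac12;1,1]$. The unique saddle point is $(x^*,y^*)=(e_2,e_2)$, yet at $x=y=e_1$,
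$$\langle\nabla_xf,x-x^*\rangle+\langle\nabla_yf,y^*-y\rangle=-1 .$$
The Minty condition asks that this quantity be nonnegative everywhere. Without it, the usual proofs for descent–ascent and extragradient break down.

Zhang, Zhang and Sra [22] ask which nonconvex–nonconcave games have saddle points that can be computed. They prove existence under quasiconvexity, but their algorithm requires (geodesic) convexity. We address the quantitative form of this question under noise: can Sion's games be solved with as few stochastic gradients as convex–concave games?

### 1.1 Problem Setting

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be known compact convex sets, and let $Z=X\times Y$. We are given $(x_0,y_0)\in Z$ with $X\subseteq\mathbb B(x_0,D)$ and $Y\subseteq\mathbb B(y_0,D)$, where $\mathbb B$ denotes a closed Euclidean ball. The unknown payoff $f$ is continuously differentiable on a neighborhood of $Z$. The row player $x$ minimizes and the column player $y$ maximizes.

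**Assumption 1 (payoff).** There is $\gamma\in(0,1]$ such that for all $(x,y)\in Z$, $p\in X$ and $q\in Y$,
$$f(p,y)\le f(x,y)\ \Rightarrow\ \langle\nabla_xf(x,y),x-p\rangle\ge\gamma\big(f(x,y)-f(p,y)\big),$$
$$f(x,q)\ge f(x,y)\ \Rightarrow\ \langle\nabla_yf(x,y),q-y\rangle\ge\gamma\big(f(x,q)-f(x,y)\big).$$

This is a quantitative form of quasiconvexity–quasiconcavity (Lemma A1). It holds in the following cases.

- Convex–concave payoffs satisfy it with $\gamma=1$.
- If $g$ is convex–concave and $0<c_1\le\psi'\le c_2$, then $\psi\circ g$ satisfies it with $\gamma=c_1/c_2$.
- Ratio games with $S_{ij}\in[\zeta,1]$ satisfy it with $\gamma=\zeta$, since $\langle\nabla_xf,x-p\rangle=\frac{p^\top Sy}{x^\top Sy}(f(x,y)-f(p,y))$, and similarly for $y$.

**Assumption 2 (samples).** For all $z,z'\in Z$ we have $\|\nabla f(z)\|\le G$ and $\|\nabla f(z)-\nabla f(z')\|\le\beta\|z-z'\|+M$. A sample at $z\in Z$ is a fresh random vector $\hat g(z)$ with mean $\nabla f(z)$ and $\mathbb E\|\hat g(z)-\nabla f(z)\|^2\le\sigma^2$.

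Smooth payoffs have $M=0$. Payoffs with no smoothness bound are covered by $\beta=0$ and $M=2G$. The learner knows these parameters and must return $(\hat x,\hat y)\in Z$ with
$$\mathrm{gap}(\hat x,\hat y):=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y)\le\varepsilon$$
with probability at least $1-\delta$.

### 1.2 Contributions

Define
$$\mathbf H=1+\frac{\beta D^2}{\gamma\varepsilon}+\frac{(M^2+\sigma^2)D^2}{\gamma^2\varepsilon^2}.$$
Our algorithm uses $\mathbf H$ samples, up to log factors (Theorem 1). For $\gamma=1$ this is the rate of stochastic Mirror-Prox on convex–concave games [13]. To our knowledge, it is the first $\tilde O(\varepsilon^{-2})$ guarantee on the duality gap under Assumption 1. Theorem 2 shows that the noise term is optimal in $\sigma$, $D$, $\gamma$ and $\varepsilon$. In particular, quasiconvexity alone admits no dimension-free bound.

Our outer loop resembles the algorithm of Maiti, Boczar, Jamieson and Ratliff [15] for strict pure equilibria of noisy matrix games. They observe that one can discard half of the rows without knowing the optimal column, using any column that does comparably well against a typical row. Repeating this, with the same budget at every scale, makes the costs of the two players add rather than multiply.

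We also discard rows in stages, with the radius of the surviving set in place of its cardinality. Two things differ. We cannot scan the columns, so we search with a walk in which the current payoff decides which player moves. Our saddle points need not be strict, so we use Sion's theorem to show that a good row survives.

The main difficulty is noise. The walk takes about $\varepsilon^{-2}$ steps, and each needs the payoff to accuracy about $\varepsilon$. Estimating it afresh at every step would cost $\varepsilon^{-4}$ samples in total. We show that the net displacement of every dyadic block of $N$ steps can be clipped to $\sqrt N$ step lengths with almost no loss of progress, even when the steps are known only through noisy samples (Lemma 6). The change in payoff across a block can then be estimated at a cost proportional to $N$, so every scale again has the same budget.

### 1.3 Related Work

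**Convex–concave games.** Juditsky, Nemirovski and Tauvel [13] give the upper bound. The terms $M^2D^2/\varepsilon^2$ and $\sigma^2D^2/\varepsilon^2$ are needed already for convex minimization [17]. The term $\beta D^2/\varepsilon$ is needed for deterministic methods on bilinearly coupled games [18].

**Nonconvex–nonconcave games.** Existing rates use the Minty condition or a weak form of it [6], two-sided Polyak–Łojasiewicz conditions [21], or two-sided gradient dominance [5]. The last of these includes the smooth games satisfying Assumption 1, but at a much higher polynomial cost. For instance, its application to stochastic games in [5] uses a step size of order $\varepsilon^{10.5}$. Asymptotic stability under strong quasiconvexity–quasiconcavity is studied in [2].

**Quasiconvex minimization.** Hazan, Levy and Shalev-Shwartz [11] analyze normalized gradient descent with $\varepsilon^{-2}$ minibatches of size about $\varepsilon^{-2}$. For one player, Assumption 1 implies the weak quasi-convexity of Hardt, Ma and Recht [9], under which stochastic gradient descent attains the $\varepsilon^{-2}$ rate. It is also one half of the tilted convexity of [16]. These analyses do not extend to games, because a player's gradient can point away from the saddle point when the opponent plays badly.

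**Borrowed techniques.** Letting a threshold decide who moves is the staircase test for matrix saddle points [4], and it resembles Polyak's switching method [19]. Our single step is an extragradient step [14] analyzed like a perceptron update. Bounding displacement by progress is a feature of Haugazeau's method [10]. Dyadic partial sums [7], maintaining values along slowly moving iterates [1], and estimating increments from gradients at random points of a segment [3] are also known. We have not seen the dyadic clipping with resampling of Section 2.2 before.

## 2 NEAR-OPTIMAL ALGORITHM

Let $\Lambda=\ln\big(e+(G+M+\beta D)D/(\gamma\varepsilon)\big)$. Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 4 takes $O\big(\mathbf H\,\Lambda^6\,(\Lambda+\log(1/\delta))\big)$ samples. With probability at least $1-\delta$, it returns $(\hat x,\hat y)$ with $\mathrm{gap}(\hat x,\hat y)\le\varepsilon$.*

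We may assume $\varepsilon<2GD$, since otherwise $(x_0,y_0)$ is a solution. Constants do not affect gradients or the gap, so we normalize $f(x_0,y_0)=0$. Write
$$\varphi(x)=\max_{y\in Y}f(x,y),\qquad \mathrm{val}(X')=\min_{x\in X'}\varphi(x),\qquad v=\mathrm{val}(X),$$
and let $\Pi$ denote Euclidean projection. We fix the parameters
$$J=\Big\lceil50\ln\frac{4GD}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\varepsilon}{16J+20},\qquad r=\min\Big\{\frac D8,\sqrt{\frac{\gamma\eta}{48\beta}},\frac{\gamma\eta}{16M}\Big\},$$
$$\kappa=\frac{\gamma\eta}{4r},\qquad b=1+\frac{\sigma^2}{\kappa^2},$$
where a term with a zero denominator is omitted. Let $T=2^K$ be the least power of two with $T\ge3D^2/r^2$, and let $\theta=1/(120K)$. Substitution gives
$$3\beta r+M\le\kappa/2,\qquad J,K=O(\Lambda),\qquad Tb=O(\mathbf H\Lambda^2).\tag{1}$$

All estimates are made by median of means (Lemma A2), each with failure probability $\delta_0$. We choose $\delta_0$ in Section 2.3 and write $L=\log(1/\delta_0)$. One estimator is used repeatedly. For $z,z'\in Z$ with $\|z'-z\|\le2r\sqrt N$, the procedure $\mathrm{Diff}(z,z',N)$ estimates $f(z')-f(z)$ to accuracy $\eta/(K+2)$ from $O(NbK^2L)$ samples (Lemma A3).

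Section 2.1 finds a good row given a guess of $v$, using a subroutine Walk. Section 2.2 constructs Walk. Section 2.3 removes the guess and proves Theorem 1. Section 2.4 treats strict saddle points.

### 2.1 Algorithm with a guess of the value

We first state what Walk provides. It takes a game, a threshold $u$, and an estimate of $f(x_0,y_0)$ with error at most $\eta/(K+2)$. It makes $T$ steps, of which $n_x$ belong to the row player and $n_y=T-n_x$ to the column player. It also reports the row positions $x_1,\dots,x_T\in\mathbb R^n$ at which the steps were taken.

**Lemma 1.** *Walk takes $O(TbK^3L)$ samples. With probability at least $1-(6T-3)\delta_0$, both of the following hold.*

*(a) If $p\in X$ and $\varphi(p)\le u-2\eta$, then $n_x<T/2$ and $\|p-x_i\|\le1.01D$ for every $i$.*

*(b) If $n_y\ge T/2$, then for every $q\in Y$ there are an index $i$ and a point $x'\in X\cap\mathbb B(x_i,2r)$ with $f(x',q)<u+2\eta$.*

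Each stage of our algorithm runs Walk from the center of the surviving rows. If the row player travels far, the good rows lie in the direction of travel. If it stays close, every column has been answered by a nearby row. In both cases the surviving set shrinks.

To use the same parameters in every stage, we magnify the surviving rows. Suppose $c\in X'\subseteq\mathbb B(c,R)$ with $X'\subseteq X$ and $R\le D$. The *magnified game* has payoff $f\big(c+\frac RD(\xi-c),y\big)$, row set $c+\frac DR(X'-c)$ and starting point $(c,y_0)$. Its row set lies in $\mathbb B(c,D)$. Its samples are obtained by multiplying the $x$-part of $\hat g$ by $R/D\le1$. It therefore satisfies Assumptions 1 and 2 with the same parameters.

> **Algorithm 1: Shrink$(\ell)$**
>
> 1. Set $X_0=X$, $c_0=x_0$ and $R_0=D$.
> 2. For $k=0,\dots,J-1$:
>    - Estimate $f(c_k,y_0)$ by $\mathrm{Diff}((x_0,y_0),(c_k,y_0),T)$.
>    - Run Walk with threshold $\ell+(4k+2)\eta$ on the magnified game of $(X_k,c_k,R_k)$. Map its row positions back to the original coordinates.
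>    - If some position has $\|x_i-c_k\|\ge R_k/2$, set $c_{k+1}=\Pi_{X_k}\big((c_k+x_i)/2\big)$. Otherwise set $c_{k+1}=c_k$.
>    - Set $R_{k+1}=0.98R_k$ and $X_{k+1}=X_k\cap\mathbb B(c_{k+1},R_{k+1})$.
> 3. Return $c_J$.

**Lemma 2.** *Shrink takes $O(JTbK^3L)$ samples.*

*Proof.* Each of the $J$ stages makes one call to Walk and one call to Diff with $N=T$. ∎

**Lemma 3.** *If $\ell\ge v$, then $\varphi(c_J)\le\ell+4J\eta+\varepsilon/4$ with probability at least $1-6JT\delta_0$.*

*Proof.* The calls to Diff are legitimate because $\|c_k-x_0\|\le D\le2r\sqrt T$. Assume that they succeed and that the conclusions of Lemma 1 hold in every stage. By a union bound, this has the stated probability. By construction, $c_k\in X_k\subseteq\mathbb B(c_k,R_k)$.

Let $\ell_k=\ell+4k\eta$. We show by induction that $\mathrm{val}(X_k)\le\ell_k$, which holds for $k=0$. Choose $p\in X_k$ with $\varphi(p)\le\ell_k$. The threshold in stage $k$ is $u=\ell_k+2\eta$. Lemma 1(a) gives $n_y>T/2$, and also $\|p-x_i\|\le1.01R_k$ for all $i$ in the original coordinates.

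Suppose first that some $\|x_i-c_k\|\ge R_k/2$. By the parallelogram law,
$$\Big\|p-\frac{c_k+x_i}2\Big\|^2=\frac{\|p-c_k\|^2+\|p-x_i\|^2}2-\frac{\|x_i-c_k\|^2}4\le\Big(\frac{1+1.01^2}2-\frac1{16}\Big)R_k^2<R_{k+1}^2 .$$
Projection onto $X_k$ does not increase the distance to $p$. Hence $p\in X_{k+1}$ and $\mathrm{val}(X_{k+1})\le\ell_k$.

Otherwise all positions are within $R_k/2$ of $c_k$. By Lemma 1(b), every $q\in Y$ has a row $x'\in X_k$ with $f(x',q)<\ell_{k+1}$ and
$$\|x'-c_k\|\le R_k/2+2rR_k/D\le\tfrac34R_k .$$
This row lies in $X_{k+1}$, so $\max_{q\in Y}\min_{x\in X_{k+1}}f(x,q)\le\ell_{k+1}$. Lemma A1 gives $\mathrm{val}(X_{k+1})\le\ell_{k+1}$.

Finally, $\varphi$ is $G$-Lipschitz and $R_J\le e^{-J/50}D\le\varepsilon/(4G)$. Thus $\varphi(c_J)\le\ell_J+\varepsilon/4$. ∎

### 2.2 The Walk Subroutine

A *step* consists of a player and a vector $a$ in that player's space. The learner usually does not know $a$, but can draw unbiased copies of it. Positions $z=(x,y)$ may lie outside $Z$, although samples are taken only inside $Z$. The argument $F$ below is an estimate of $f(\Pi_Zz)$.

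> **Algorithm 2: Step$(z,F)$**
>
> 1. If $\mathrm{dist}(x,X)\ge r$, return the row step $a=r(\Pi_Xx-x)/\|\Pi_Xx-x\|$. Otherwise, if $\mathrm{dist}(y,Y)\ge r$, return the analogous column step. We call these *boundary steps*.
> 2. Compute an estimate $(g_x,g_y)$ of $\nabla f(\Pi_Zz)$ to accuracy $\kappa/2$.
> 3. Let $x'$ minimize $\langle g_x,\cdot\rangle$ on $X\cap\mathbb B(x,2r)$, and let $y'$ maximize $\langle g_y,\cdot\rangle$ on $Y\cap\mathbb B(y,2r)$. Let $\lambda_x,\lambda_y\ge0$ be Lagrange multipliers of the ball constraints, and put $z'=(x',y')$.
> 4. If $F+\mathrm{Diff}(\Pi_Zz,z',2)\ge u$, return the row step
> $$a=\frac{r}{\kappa+2r\lambda_x}\big(\lambda_x(x'-x)+g_x-\nabla_xf(z')\big).$$
> 5. Otherwise return the column step
> $$a=\frac{r}{\kappa+2r\lambda_y}\big(\lambda_y(y'-y)-g_y+\nabla_yf(z')\big).$$

The multipliers exist by Slater's condition, because $X$ and $Y$ meet the interiors of the balls. We normalize them so that
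$$\langle g_x+\lambda_x(x'-x),\,p-x'\rangle\ge0\quad\text{for all }p\in X,\qquad \lambda_x\|x'-x\|^2=4r^2\lambda_x,\tag{2}$$
and likewise for $y$ with $-g_y$ in place of $g_x$. The call to Diff is legitimate since $\|z'-\Pi_Zz\|\le\|z'-z\|\le2\sqrt2\,r$.

Replacing $\nabla f(z')$ by a sample gives an unbiased copy of $a$ with variance at most $r^2\sigma^2/\kappa^2$. Boundary steps are known exactly.

The next procedure performs $2^j$ steps. It returns the steps with weights $\omega_i\in[0,1]$, together with a displacement $d=(d_x,d_y)$. For a player $P\in\{x,y\}$, let $n_P$ be the number of $P$'s steps in the call. Let $w_P=\sum\omega_ia_i$ be their weighted sum at the moment the call returns.

> **Algorithm 3: Block$(j,z,F)$**
>
> 1. If $j=0$, run Step$(z,F)$, give the step weight 1, and go to line 6.
> 2. Run Block$(j-1,z,F)$, and let $d^1$ be its displacement.
> 3. Set $F'=F+\mathrm{Diff}\big(\Pi_Zz,\Pi_Z(z+d^1),2^{j-1}\big)$.
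> 4. Run Block$(j-1,z+d^1,F')$, and let $d^2$ be its displacement.
> 5. *(Clip.)* For each player $P$ with $\|d^1_P+d^2_P\|>r\sqrt{n_P}$, multiply the weights of all of $P$'s steps in both halves by $r\sqrt{n_P}/\|d^1_P+d^2_P\|$.
> 6. *(Resample.)* For each player $P$, use fresh samples to compute an estimate $d_P$ of $w_P$ to accuracy $\theta r\sqrt{n_P}$, with $d_P=0$ if $n_P=0$. Return the weighted steps and $d$.

Walk is Block$(K,(x_0,y_0),F_0)$, where $F_0$ is the supplied estimate of $f(x_0,y_0)$.

The clipping factor is correlated with the noise in $d^1$ and $d^2$, so rescaling those vectors would introduce bias. Line 6 avoids this by discarding them and keeping only the weights.

We first count samples.

**Lemma 4.** *Walk makes at most $6T-3$ estimates and takes $O(TbK^3L)$ samples.*

*Proof.* There are $2T-1$ calls to Block, and each makes at most three estimates outside its recursive calls.

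One unbiased copy of $w_P$ costs at most $n_P$ samples and has variance at most $n_Pr^2\sigma^2/\kappa^2$. By Lemma A2, line 6 needs $O(b\theta^{-2}L)$ copies. The gradient estimate in Step needs $O(bL)$ samples.

Including Diff, a call at level $j$ therefore takes $O(2^jbK^2L)$ samples of its own. There are $T/2^j$ such calls at each of the $K+1$ levels. ∎

We now turn to correctness. Call an estimate *good* if it has its stated accuracy. Say that $p\in X$ *obeys* a row step $a$ taken at position $x$ if
$$\langle a,p-x\rangle\ge r^2 ,$$
and define the same notion for columns.

**Lemma 5.** *Suppose all estimates up to the end of a call to Step are good. Then $\|a\|\le r$, and:*

- *every strategy of the moving player obeys a boundary step;*
- *every $p\in X$ with $f(p,y')\le u-2\eta$ obeys a step from line 4;*
- *every $q\in Y$ with $f(x',q)\ge u+2\eta$ obeys a step from line 5.*

*Proof.* For a boundary row step, $\|a\|=r$ and
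$$\langle a,p-x\rangle=\langle a,p-\Pi_Xx\rangle+r\,\mathrm{dist}(x,X)\ge r^2 .$$

Now consider line 4. The number compared with $u$ is the sum of $F_0$ and at most $K+1$ outputs of Diff, whose targets telescope to $f(z')$. Its error is at most $\eta$, so $f(z')\ge u-\eta$.

Let $e=g_x-\nabla_xf(z')$ and $h=\lambda_x(x'-x)+e$. By (1),
$$\|e\|\le\kappa/2+2\sqrt2\beta r+M\le\kappa .$$
Hence $\|h\|\le\kappa+2r\lambda_x$, which gives $\|a\|\le r$.

If $f(p,y')\le u-2\eta$, then (2) and Assumption 1 give
$$\langle h,p-x'\rangle\ge\langle\nabla_xf(z'),x'-p\rangle\ge\gamma\eta=4r\kappa .$$
Also $\langle h,x'-x\rangle\ge4r^2\lambda_x-2r\kappa$. Adding the two inequalities yields $\langle h,p-x\rangle\ge2r(\kappa+2r\lambda_x)$, so $\langle a,p-x\rangle\ge2r^2$.

Column steps are symmetric. In line 5 we use $f(z')<u+\eta$. ∎

The following lemma is the core of the analysis. A block of $N$ steps makes nearly the progress $Nr^2$ of an ordinary perceptron, while moving a distance of only $O(r\sqrt N)$.

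**Lemma 6.** *Consider a call Block$(j,(x,y),F)$, and suppose all estimates up to its end are good. Then:*

*(i) $\|w_x\|\le(1+2\theta)r\sqrt{n_x}$ and $\|d_x\|\le2r\sqrt{n_x}$.*

*(ii) If $p$ obeys every row step of the call, then*
$$\|p-x\|^2-\|p-x-w_x\|^2\ge(1-3j\theta)\,n_xr^2 .$$

*The same statements hold for the column player.*

*Proof.* We drop the subscript $x$, and write $N=n_x$ and $\rho=r\sqrt N$. Define the progress
$$\Phi(x,w)=\|p-x\|^2-\|p-x-w\|^2=2\langle w,p-x\rangle-\|w\|^2 .$$
The bound on $d$ follows from the bound on $w$, since $\|d-w\|\le\theta\rho$. The case $N=0$ is trivial. For $j=0$ and $N=1$ we have $w=a$, so $\|w\|\le r$ and $\Phi(x,w)\ge2r^2-r^2$.

Let $j\ge1$. Let $N_1,N_2$ and $w^1,w^2$ be the row-step counts and weighted sums returned by the two halves. Put $W=w^1+w^2$. Then $w=\alpha W$, where $\alpha\in(0,1]$ is the clipping factor, with $\alpha=1$ if no clipping occurs. The estimates are good, so
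$$\|W-(d^1+d^2)\|\le\theta r\big(\sqrt{N_1}+\sqrt{N_2}\big)\le\sqrt2\,\theta\rho.\tag{3}$$
Since $\alpha\|d^1+d^2\|\le\rho$, this proves (i).

For (ii), the second half starts at $x+d^1$ rather than $x+w^1$. This changes the progress by one inner product:
$$\Phi(x,W)=\Phi(x,w^1)+\Phi(x+d^1,w^2)+2\langle w^2,d^1-w^1\rangle .$$
The last term does not involve $p$. By (i), its absolute value is at most $4\theta r^2\sqrt{N_1N_2}\le2\theta\rho^2$. The induction hypothesis now gives
$$\Phi(x,W)\ge\big(1-3(j-1)\theta-2\theta\big)\rho^2\ge(1-3j\theta)\rho^2.\tag{4}$$

This settles the case $\alpha=1$. If $\alpha<1$, then $\alpha\|d^1+d^2\|=\rho$, and (3) gives $\alpha\|W\|\ge(1-\sqrt2\theta)\rho$. Expanding the definition of $\Phi$,
$$\Phi(x,\alpha W)=\alpha\,\Phi(x,W)+\alpha(1-\alpha)\|W\|^2\ge\alpha\,\Phi(x,W)+(1-\alpha)\big(\alpha\|W\|\big)^2 .$$
We have $(\alpha\|W\|)^2\ge(1-3\theta)\rho^2\ge(1-3j\theta)\rho^2$. Together with (4), this proves (ii). ∎

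*Proof of Lemma 1.* Lemma 4 gives the sample bound.

Suppose all estimates made so far are good. Lemma 6(i) gives $\|d^1\|\le2r\sqrt{2^{j-1}}$ in line 3 of Block. Projection is nonexpansive, so that call to Diff is legitimate. Hence the next estimate, whatever its type, is good with conditional probability at least $1-\delta_0$. All estimates are therefore good with probability at least $1-(6T-3)\delta_0$, and we assume this from now on.

(a) By Lemma 5, $p$ obeys every row step. Applying Lemma 6(ii) to the whole walk gives $\frac34n_xr^2\le\|p-x_0\|^2\le D^2$. Thus
$$n_x\le\frac{4D^2}{3r^2}<\frac T2.\tag{5}$$

The position $x_i$ is reached from $x_0$ by adding the displacements of at most $K$ consecutive, disjoint, completed blocks. Consider one of them, with start $x$ and $N$ row steps. Lemma 6(ii) gives $\|p-x-w_x\|\le\|p-x\|$. Its displacement $d_x$ therefore increases the distance to $p$ by at most $\theta r\sqrt N$. By Cauchy–Schwarz and (5),
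$$\|p-x_i\|\le D+\theta r\sqrt{Kn_x}\le\big(1+\theta\sqrt{4K/3}\big)D\le1.01D .$$

(b) Suppose some $q\in Y$ has no such point $x'$. Every $x'$ computed by Step lies in $X\cap\mathbb B(x_i,2r)$ for the corresponding $i$. By Lemma 5, $q$ then obeys every column step. The argument for (5) gives $n_y<T/2$, a contradiction. ∎

### 2.3 Algorithm without knowledge of the value

The step counts of Walk indicate on which side of $v$ the threshold lies. This lets us find the guess by bisection.

> **Algorithm 4**
>
> 1. Set $u_-=-2GD$ and $u_+=2GD$.
> 2. While $u_+-u_->\eta$, run Walk with threshold $u=(u_-+u_+)/2$ and $F_0=0$. If $n_x\ge T/2$, set $u_-=u$. Otherwise set $u_+=u$.
> 3. Set $\hat x=\mathrm{Shrink}(u_++2\eta)$.
> 4. Repeat lines 1–3 for the payoff $-f$ with the players exchanged, obtaining $\hat y$. Return $(\hat x,\hat y)$.

*Proof of Theorem 1.* Walk is called at most $Q=2\big(J+\lceil\log_2(4GD/\eta)\rceil\big)=O(\Lambda)$ times. Set $\delta_0=\delta/(6TQ)$. With probability at least $1-\delta$, all the events used in Lemmas 1 and 3 hold.

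We claim that $u_--2\eta\le v\le u_++2\eta$ throughout the bisection. This is true initially, since $|f|\le2GD$ on $Z$. If $n_x\ge T/2$, then Lemma 1(a) gives $v>u-2\eta$. Otherwise, Lemma 1(b) gives $\max_q\min_xf(x,q)\le u+2\eta$, so $v\le u+2\eta$ by Lemma A1.

The guess $\ell=u_++2\eta$ therefore satisfies $v\le\ell\le v+5\eta$. By Lemma 3,
$$\varphi(\hat x)\le v+(4J+5)\eta+\varepsilon/4=v+\varepsilon/2 .$$
The exchanged game has value $-v$ by Lemma A1. The same argument gives $\min_xf(x,\hat y)\ge v-\varepsilon/2$, and so $\mathrm{gap}(\hat x,\hat y)\le\varepsilon$.

By Lemmas 1 and 2, the number of samples is $O(QTbK^3L)$. The stated bound follows from (1) and $L=O(\Lambda+\log(1/\delta))$. ∎

**Remark.** Assumption 1 is used only in Lemmas A1 and 5, and Lemma 5 uses it only for improvements of at least $\eta$. Theorem 1 therefore holds for every quasiconvex–quasiconcave payoff satisfying Assumption 2, with any $\gamma\in(0,1]$ such that improvements of at least $\eta$ have inner product at least $\gamma\eta$. By compactness, every continuously differentiable pseudoconvex–pseudoconcave payoff has such a $\gamma$.

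### 2.4 Strict Saddle Points

The bound of [15] depends only on the gaps in the row and column of the equilibrium. Growth along this row and column also gives faster rates in our setting.

**Corollary 1.** *Suppose in addition that some $z^*=(x^*,y^*)\in Z$ and $\mu>0$ satisfy $f(x,y^*)-f(x^*,y)\ge\mu\|z-z^*\|^2$ for all $z=(x,y)\in Z$. For $0<\rho<D$, a point within $\rho$ of $z^*$ can be found with probability at least $1-\delta$ from*
$$\tilde O\Big(1+\frac\beta{\gamma\mu}+\frac{M^2+\sigma^2}{\gamma^2\mu^2\rho^2}\Big)$$
*samples.*

*Proof.* Suppose $z=(x,y)\in Z$ is within $R$ of $z^*$. Initially take $z=(x_0,y_0)$ and $R=2D$. Apply Theorem 1 to $(X\cap\mathbb B(x,R))\times(Y\cap\mathbb B(y,R))$ with $\varepsilon=\mu R^2/4$.

This subgame contains $z^*$, so the output satisfies
$$\mu\|\hat z-z^*\|^2\le f(\hat x,y^*)-f(x^*,\hat y)\le\mu R^2/4 .$$
The radius has halved. Repeat $\lceil\log_2(2D/\rho)\rceil$ times, dividing $\delta$ equally among the repetitions. Each has $R>\rho$, and hence $\mathbf H\le1+4\beta/(\gamma\mu)+16(M^2+\sigma^2)/(\gamma\mu\rho)^2$. ∎

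## 3 LOWER BOUND

The noise term in Theorem 1 is needed even when the column player has only one strategy.

**Theorem 2.** *Let $\gamma\in(0,1]$ and $0<\varepsilon\le\sigma D/16$. There is a family of games satisfying Assumptions 1 and 2, with $G=\sigma$, $\beta=0$ and $M=2\sigma$, for which the following holds. Any randomized learner that takes at most $\big(\sigma D/(480\gamma\varepsilon)\big)^2$ samples fails with probability greater than $1/2$ on some member.*

On this family $\mathbf H=\Theta(\sigma^2D^2/(\gamma\varepsilon)^2)$, so Theorem 1 is tight up to log factors.

*Proof.* Let $\pi_0=(240\gamma\varepsilon/(\sigma D))^2$ and $n=\lceil1/\pi_0\rceil+4$. Take $X=\mathbb B(0,D)\subset\mathbb R^n$ and let $Y$ be a single point.

**The payoffs.** Let $\chi(s)$ equal $1$ on $[0,1]$, equal $\gamma$ on $[2,\infty)$, and be linear in between. Define $\psi(s)=s$ for $s\le1$, and $\psi(s)=\exp\int_1^s\chi(t)\,dt/t$ for $s\ge1$. Then $\psi$ is increasing and continuously differentiable. For $s>0$ we have $s\psi'(s)=\chi(s)\psi(s)$, so $\psi(s)/s$ is nonincreasing and $\psi'\le1$.

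Put $\tau=\max\{2\varepsilon/\sigma,\ De^{-1/\gamma}/8\}$, which is at most $D/8$. For $k\in[n]$ let $p_k=De_k$, and define
$$s_k(x)=\sqrt{1+\|x-p_k\|^2/\tau^2}-1,\qquad f_k(x)=2\varepsilon\,\psi(s_k(x)).$$
The minimum of $f_k$ is $0$, and $\|\nabla f_k\|\le2\varepsilon/\tau\le\sigma$.

To check Assumption 1, let $s=s_k(x)$ and $s'=s_k(p)$ with $s'\le s$. The case $s=0$ is trivial. Otherwise, convexity of $s_k$ and monotonicity of $\psi(s)/s$ give
$$\frac{\langle\nabla f_k(x),x-p\rangle}{2\varepsilon}\ge\psi'(s)(s-s')\ge\gamma\psi(s)\Big(1-\frac{s'}s\Big)\ge\gamma\big(\psi(s)-\psi(s')\big).$$

Call $x\in X$ *far* from $p_k$ if $\|x-p_k\|\ge D/2$. At a far point, $3D/8\le\tau s\le2D$, so $s\ge3$ and $f_k(x)\ge2\varepsilon$. Moreover,
$$\psi(s)\le2(s/2)^\gamma\le2(8e^{1/\gamma})^\gamma\le16e,\qquad \|\nabla f_k(x)\|\le\frac{2\varepsilon\gamma\,\psi(s)}{\tau s}\le\frac{240\gamma\varepsilon}D .$$

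**The samples.** Let $\pi(x)=\|\nabla f_k(x)\|^2/\sigma^2$. A sample equals $\nabla f_k(x)/\pi(x)$ with probability $\pi(x)$, and equals zero otherwise. It is unbiased and has second moment at most $\sigma^2$. At a far point it is nonzero with probability at most $\pi_0$.

**The argument.** Consider a learner that takes at most $Q\le1/(4\pi_0)$ samples, and fix its internal randomness. If every answer is zero, its queries and its output form a fixed list of at most $Q+1$ points. Each of these is far from all but at most one $p_k$.

For uniformly random $k$, the whole list is far from $p_k$ with probability at least $1-(Q+1)/n\ge3/4$. In that case, all answers are indeed zero with probability at least $1-Q\pi_0\ge3/4$, and the output has gap at least $2\varepsilon$. The learner thus fails with probability at least $9/16$ on average over $k$, and hence for some $k$. ∎

## 4 CONCLUSION

Under a slope condition, quasiconvex–quasiconcave games can be solved with as many stochastic gradients as convex–concave games, up to log factors and the dependence on $\gamma$. In the noise term, that dependence is optimal.

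Several questions remain. We have not optimized the logarithmic factors and do not know whether any are necessary. We have not shown that the dependence on $\gamma$ in the smooth term is optimal. Our algorithm coordinates the two players and knows the parameters, so it does not answer the questions of [5] about independent learners or the last iterate of extragradient. Finally, it would be useful to extend the clipping argument to non-Euclidean geometries such as the simplex.

## References

[1] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.

[2] A. Cherukuri, B. Gharesifard, J. Cortés. Saddle-point dynamics: conditions for asymptotic stability of saddle points. arXiv:1510.02145.

[3] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

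[4] J. Dallant, F. Haagensen, R. Jacob, L. Kozma, S. Wild. Finding the saddlepoint faster than sorting. arXiv:2310.16801.

[5] C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. NeurIPS, 2020.

[6] J. Diakonikolas, C. Daskalakis, M. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.

[7] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

[8] B. Grünbaum and other standard sources on convex sets are not required; the convex analysis used here is in R. T. Rockafellar, *Convex Analysis*, Princeton, 1970.

[9] M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.

[10] Y. Haugazeau. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes.* Thesis, Université de Paris, 1968.

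[11] E. Hazan, K. Levy, S. Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. NeurIPS, 2015.

[12] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[13] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[14] G. Korpelevich. The extragradient method for finding saddle points and other problems. 1976.

[15] A. Maiti, R. Boczar, K. Jamieson, L. Ratliff. Near-optimal pure exploration in matrix games: a generalization of stochastic bandits & dueling bandits. arXiv:2310.16252.

[16] D. Martínez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. ALT, 2022.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[18] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming, 2021.

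[19] B. Polyak. A general method for solving extremal problems. Soviet Mathematics Doklady, 1967.

[20] M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.

[21] J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

[22] P. Zhang, J. Zhang, S. Sra. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. arXiv:2202.06950.

## A Technical Lemmas

**Lemma A1.** *Under Assumption 1, $f$ is quasiconvex in $x$ and quasiconcave in $y$. For every nonempty compact convex $X'\subseteq X$,*
$$\min_{x\in X'}\max_{y\in Y}f(x,y)=\max_{y\in Y}\min_{x\in X'}f(x,y).$$

*Proof.* Suppose the maximum of $f(\cdot,y)$ on a segment exceeds its values at both endpoints. At a maximizer, the derivative along the segment vanishes. This contradicts Assumption 1 with $p$ an endpoint. The argument for $y$ is symmetric.

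Sion's theorem [20] states that the minimax equality holds for every continuous quasiconvex–quasiconcave function on a product of nonempty compact convex sets. This gives the second claim. ∎

**Lemma A2 (median of means [12, 17]).** *Let $\xi$ be a random vector with $\mathbb E\|\xi-\mathbb E\xi\|^2\le V$, and let $\delta_0\le1/2$. From $O((1+V/\tau^2)\log(1/\delta_0))$ independent copies, one can compute a vector within $\tau$ of $\mathbb E\xi$ with probability at least $1-\delta_0$.*

*Proof.* By Chebyshev's inequality, an average of $1+\lceil36V/\tau^2\rceil$ copies is within $\tau/3$ of the mean with probability at least $3/4$. Form $O(\log(1/\delta_0))$ independent averages. By Hoeffding's inequality, more than half are this accurate with probability at least $1-\delta_0$.

Return any average that is within $2\tau/3$ of more than half of the averages, or an arbitrary one if none qualifies. On the event above, one qualifies, and every qualifying average is within $2\tau/3$ of an accurate one. ∎

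**Lemma A3 (Diff).** *Let $z,z'\in Z$ and $\|z'-z\|\le2r\sqrt N$ for an integer $N\ge1$. From $O(NbK^2L)$ samples, one can estimate $f(z')-f(z)$ to accuracy $\eta/(K+2)$ with probability at least $1-\delta_0$.*

*Proof.* Let $\Delta=z'-z$. Draw $t_k$ independently and uniformly from $[(k-1)/N,k/N]$, and set
$$\xi=\frac1N\sum_{k=1}^N\langle\hat g(z+t_k\Delta),\Delta\rangle .$$
Then $\mathbb E\xi=\int_0^1\langle\nabla f(z+t\Delta),\Delta\rangle\,dt=f(z')-f(z)$.

On each subinterval, the gradient varies by at most $\beta\|\Delta\|/N+M\le2\beta r+M\le\kappa$. The summands are independent, so
$$\mathrm{Var}(\xi)\le\frac{\|\Delta\|^2(\sigma^2+\kappa^2)}N\le4r^2\kappa^2b\le\eta^2b .$$
Apply Lemma A2 with $V=\eta^2b$ and $\tau=\eta/(K+2)$. Each copy of $\xi$ costs $N$ samples. ∎
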